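\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\base}{\texttt{Base}}
\newcommand{\bass}{\texttt{OS-BASS}}
\newcommand{\ads}{\texttt{AdSwitch}}
\newcommand{\exps}{\texttt{EXP3.S}}

\title{\bf Non-stationary Bandits with a Small Set of Optimal Arms:\\ A Short Proof without Submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem in which a learner plays $N$ consecutive $K$-armed bandit tasks, $T$ rounds in all, and is compared with the best way of playing them with only $M$ distinct arms. Azizi et al.\ bounded the regret of their algorithm \bass{} by $\tO(M^{4/3}K^{1/3}N^{-1/3}T+M\sqrt{MNT})$, using a reduction to bandit submodular maximization with biased feedback. We prove this theorem, for the same algorithm, in about a page. The proof values a set of arms by the reward that the base algorithm actually earns on it. The feedback is then unbiased, and a counting inequality replaces the submodular machinery. The argument also shows that the base algorithm need not adapt to the number of changes. After a change to the exploration step, it improves the second term to $\sqrt{MNT}$, even for adversarial rewards.
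\end{abstract}

\section{Introduction}

Think of a streaming service that must feature one title out of thousands. The best choice changes with the audience, but audiences come back, so a short list of titles may serve nearly all of them. A learner that has found such a list needs to search only the list after each change. \citet{azizi} turned this observation into a regret bound, and the present paper gives a short proof of their main theorem.

Formally, there are $K\ge2$ arms and $T$ rounds.\footnote{We write $[k]=\{1,\dots,k\}$. Logarithms are natural, and $\tO$ suppresses logarithmic factors.} An adversary fixes mean reward vectors $r_1,\dots,r_T\in[0,1]^K$ in advance. The rounds are divided into $N$ intervals, called \emph{tasks}, and $r_t$ is constant on each of them. In round $t$ the learner plays an arm $A_t$ and observes $r_t(A_t)+\xi_t(A_t)$. The noise variables $\xi_t(a)\in[-1/2,1/2]$ are independent and have mean zero. The task boundaries are hidden in the \emph{non-stationary} setting and announced in the \emph{meta-learning} setting.

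A \emph{comparator} is an arm sequence $(a_t^*)$ that is constant on each task and takes its values in some set $S^*$ of $M\le K$ arms. It need not use all of $S^*$, and it need not be optimal in any task. The regret is
\[
R_T=\sup\ \E\sum_{t=1}^T\big(r_t(a_t^*)-r_t(A_t)\big),
\]
where the supremum is over tasks, rewards and comparators. Note that $R_T\le T$. Standard non-stationary algorithms achieve $\tO(\sqrt{KNT})$, and the aim is to do better when $N$ is large and $M$ is small.

\subsection{Approach: valuing a set by what the base algorithm earns}

The algorithm \bass{} of \citet{azizi} cuts time into segments. In each segment, several expert algorithms propose one arm each, and a base bandit algorithm is run on the proposals. Occasionally a segment is used to give feedback to one expert.

The original analysis values a set $S$ by the submodular function $\sum_t\max_{a\in S}r_t(a)$. The learner neither earns nor observes this quantity. The difference must therefore be tracked twice, as a loss of reward and as a bias in the feedback, and the analysis of online submodular maximization must be redone to allow for the bias.

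We value $S$ by the expected reward of the base algorithm on $S$. This function need not be submodular or even monotone, but it is exactly what the learner earns and observes on average. One property of it suffices. Form $M$ sets by adding to $S$ one arm of $S^*$ at a time. In every round, \emph{one of these sets contains the comparator's arm, and all of them contain the arm that the base algorithm would play on $S$}. So, up to the regret of the subroutines, each further expert removes a $1/M$ fraction of the remaining regret.

\subsection{Contributions}

Theorem~\ref{thm:main} recovers the main theorem of \citet[Theorem~3.1]{azizi} with the same algorithm and parameters. The original proof passes through seven auxiliary statements, which are replaced as follows.
\begin{itemize}
\item The regret decomposition and the lemma on experts with biased feedback are no longer needed.
\item The verification of submodularity and the greedy inequality give way to the count above (Lemma~\ref{lem:count}).
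\item The analysis of offline greedy with errors, its simulation by batch actions, and the coverage-regret bound give way to the exponential weights inequality and one recursion (Lemma~\ref{lem:contract}).
\end{itemize}
The complete proof is in Appendices~\ref{app:count}, \ref{app:contract} and~\ref{app:main}. Its only outside input is the regret guarantee of the base algorithm named in the theorem.

Section~\ref{sec:adv} is an application and is not needed for that proof. It reuses Lemma~\ref{lem:contract} to treat two matters left open by \citet{azizi}: the factor of $M$ between their upper and lower bounds, and adversarial rewards with unknown change points.

\section{Reduction to subset selection}
\label{sec:reduction}

Fix the rewards and a comparator. Divide the horizon into $N'\ge\max\{N,2\}$ segments $I_1,\dots,I_{N'}$ of equal length $\tau=T/N'$. If $N_n$ tasks meet $I_n$, then $\sum_nN_n\le N+N'\le2N'$. Let $m=\lceil M\log N'\rceil$. This is the $\tilde M$ of \citet{azizi}, and $M\le2m$.

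We work with lists $S$ of at most $m$ arms, with repetitions allowed, and write $S+a$ for $S$ with $a$ appended. Suppose that a fresh copy of a bandit algorithm \base{} is run on the arms of $S$ during $I_n$, and let $A_t^S$ be its choices. Define
\[
v_n(S)=\frac1\tau\,\E\sum_{t\in I_n}r_t(A_t^S),\qquad v_n(\emptyset)=0,\qquad u_n=\frac1\tau\sum_{t\in I_n}r_t(a_t^*).
\]
Let $B_n$ bound the dynamic regret of \base{} in segment $n$, so that for every non-empty list $S$,
\begin{equation}\label{eq:base}
\tau v_n(S)\ \ge\ \sum_{t\in I_n}\max_{b\in S}r_t(b)-B_n .
\end{equation}
The following lemma is proved in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
For every segment $n$ and every list $S$ of length less than $m$,
\[
\sum_{a\in S^*}v_n(S+a)\ \ge\ \Big(u_n-\frac{MB_n}{\tau}\Big)+(M-1)\,v_n(S).
\]
\end{lemma}

\subsection{Base algorithms}
\label{sec:base}

We recall two published guarantees for $k$ arms, $\tau$ rounds and rewards in $[0,1]$. Mapping our observations to $[0,1]$ by $y\mapsto(y+1/2)/2$ costs a factor of two.
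\begin{itemize}
\item If the means are constant on each of $L$ unknown intervals, \ads{} has expected dynamic regret $O(\sqrt{kL\tau\log(k\tau)})$ without knowing $L$ \citep{adswitch}.
\item Run \exps{} with mixing parameter $1/\tau$ and exploration rate $\min\{1,\sqrt{k\log(k\tau)/\tau}\}$. On any rewards fixed in advance, its expected regret against any arm sequence with $s$ switches is $O((s+1)\sqrt{k\tau\log(k\tau)})$ \citep[Theorem~8.1]{exp3}. This applies to noisy rewards by conditioning on the noise.
\end{itemize}
Put $\theta=\sqrt{m\tau}\,\log(4m\tau)$. For a suitable absolute constant $C$, both algorithms satisfy \eqref{eq:base} with $B_n=C\theta N_n$, and the regret of \exps{} against a sequence with $s$ switches is at most $C\theta(s+1)$.

\section{A general solution based on one recursion}
\label{sec:general}

Algorithm~\ref{alg:bass} is \bass{}, which is built on the online greedy algorithm of \citet{streeter}. Its exploration probability is
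\[
\gamma=\Big(\frac{mK\log K}{N'}\Big)^{1/3}.
\]
We assume $\gamma\le1$, since otherwise all our regret bounds exceed $T$. As in the original analysis, the experts use exponential weights. The appropriate learning rate turns out to be $\gamma$ as well.

\begin{algorithm}[ht]
\caption{\bass{} \citep{azizi}}
\label{alg:bass}
\begin{algorithmic}[1]
\STATE All gains $x_{n,i}(a)$ are zero unless set below.
\FOR{$n=1,\dots,N'$}
\STATE Each expert $i\in[m]$ independently draws $a_{n,i}$ from $p_{n,i}(a)\propto\exp\big(\gamma\sum_{k<n}x_{k,i}(a)\big)$.
\STATE Let $S_{n,0}=\emptyset$ and $S_{n,i}=(a_{n,1},\dots,a_{n,i})$.
\STATE With probability $1-\gamma$, \emph{exploit}: run \base{} on $S_{n,m}$.
\STATE Otherwise \emph{explore}: draw $(i,a)$ uniformly from $[m]\times[K]$.
\STATE \quad \emph{Test} the list $S_{n,i-1}+a$: run \base{} on it, and let the \emph{score} $Y$ be the average observed reward.
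\STATE \quad Set $x_{n,i}(a)=Y$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next lemma, proved in Appendix~\ref{app:contract}, uses the test only through its score. It therefore holds for any testing procedure, with $v_n(S)$ denoting the mean score and $v_n(\emptyset)=0$.

\begin{lemma}\label{lem:contract}
Suppose that, whatever the past, testing $S$ in segment $n$ gives a score $Y$ with $\E Y=v_n(S)$, $\E Y^2\le3$ and $\gamma Y\le1$. Suppose also that there are numbers $c_n\le1$ such that
\begin{equation}\label{eq:avg}
\sum_{a\in S^*}v_n(S+a)\ \ge\ c_n+(M-1)\,v_n(S)
\end{equation}
for all $n$ and all lists $S$ of length less than $m$. Then $\E\sum_{n}\big(c_n-v_n(S_{n,m})\big)\le5M\gamma N'$.
\end{lemma}

\subsection{The non-stationary setting}

The two lemmas combine into the main theorem (see Appendix~\ref{app:main}).

\begin{theorem}\label{thm:main}
With any base algorithm satisfying \eqref{eq:base}, \bass{} has
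\[
R_T\ \le\ 6M\gamma T+M\sum_{n=1}^{N'}B_n .
\]
In particular, with \ads{} as \base{},
\[
R_T=\tO\Big(TN'^{-1/3}(m^4K\log K)^{1/3}+m\sqrt{mN'T}\Big).
\]
The same bound holds with \exps{} as \base{}.
\end{theorem}

The last statement holds because a segment meets at most two tasks on average. A guarantee that is linear in $N_n$ is therefore enough, and the adaptivity of \ads{} is not needed.

\begin{remark}[Other expert algorithms]\label{rem:experts}
The original proof uses an expert regret bound that scales with $\sqrt{G\log K}$, where $G$ is the total gain of the best arm. Up to constants, Theorem~\ref{thm:main} holds for every expert algorithm with such a bound. The main text of \citet{azizi} asks only for regret $O(\sqrt{\ell\log K})$ after $\ell$ updates, which by itself is not enough. Appendix~\ref{app:experts} proves both claims.
\end{remark}

\subsection{Bandit meta-learning}

When all tasks have the same known length $\tau$, the segments can be the tasks themselves. Then \texttt{UCB} satisfies \eqref{eq:base} with $B_n=\tO(\sqrt{m\tau})$ \citep[Chapter~7]{book}, and Theorem~\ref{thm:main} with $N'=N\ge2$ gives the following.

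\begin{corollary}
With \texttt{UCB} as \base{}, \bass{} has $R_T=\tO\big(\tau N^{2/3}(m^4K\log K)^{1/3}+mN\sqrt{m\tau}\big)$.
\end{corollary}

If $N$ is unknown, restarting on blocks of $2,4,8,\dots$ tasks gives the same rate. To see this, pad the last block with zero-reward tasks and sum the geometric series. \citet{azizi} use a decreasing exploration probability for this purpose, which we do not analyze.

\section{Adversarial rewards and the extra factor of $M$}
\label{sec:adv}

We now allow $r_1,\dots,r_T$ to be arbitrary, though still fixed in advance. The comparator may be any sequence in $S^*$ with fewer than $N$ switches. This includes the previous setting.

Lemma~\ref{lem:count} shows where a factor of $M$ is lost: each of the $M$ lists $S+a$ pays the regret of \base{} anew. But the analysis writes off the reward of exploring segments, so a test does not have to run \base{} at all. We use instead a score for which the counting argument works sample by sample.

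To test $S=(s_1,\dots,s_i)$, draw $J_t$ independently and uniformly from $[m]$ in each round $t\in I_n$, play $s_{\min\{J_t,i\}}$, and observe $y_t$. Set
\[
\hat r_t(0)=0,\qquad \hat r_t(j)=m\,y_t\,\mathbf 1\{J_t=j\}\quad\text{for } j\in[i].
\]
A \emph{path} is a map $\pi:I_n\to\{0,\dots,i\}$. Let $\sigma(\pi)$ be its number of switches and $\hat r(\pi)=\sum_{t\in I_n}\hat r_t(\pi_t)$. With $C$ and $\theta$ from Section~\ref{sec:base}, the score is
\begin{equation}\label{eq:score}
Y(S)=\frac1\tau\max_\pi\big[\hat r(\pi)-\lambda\sigma(\pi)\big],\qquad\lambda=(C+1)\theta .
\end{equation}
Dynamic programming computes it in time $O(m\tau)$.

\begin{theorem}\label{thm:adv}
Run Algorithm~\ref{alg:bass} with this test, and with \exps{} as \base{} in exploiting segments. Then
\[
R_T=O(m\gamma T+\theta N')=\tO\Big(TN'^{-1/3}(m^4K\log K)^{1/3}+\sqrt{mN'T}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:adv}. For $N'=N\ge MK^{2/5}T^{3/5}$ the bound is $\tO(\sqrt{MNT})$. If also $M\ge2$ and $N\le T/M$, this matches up to logarithms the $\Omega(\sqrt{MNT})$ lower bound noted by \citet{azizi}, which comes from concatenating $N$ independent hard $M$-armed problems.

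\section{Related work}

\noindent\textbf{Bandits with long-term memory.} Competing with sequences that use few distinct actions goes back to \citet{bousquet} in the full-information setting. \citet{zheng} treat adversarial bandits whose loss vectors are sparse. They split the comparator according to the arm it uses and charge each arm for the times it is switched on or off. The splicing step in Appendix~\ref{app:adv} uses the same accounting. The closest work is \citet{azizi}, to whom the problem, Algorithm~\ref{alg:bass} and the rate in Theorem~\ref{thm:main} are due.

\medskip\noindent\textbf{Online greedy algorithms.} Contraction by a factor of $1-1/M$ is the classical greedy recursion \citep{nemhauser}. Using one expert per position and exploring random prefixes is due to \citet{streeter}. They analyze the method by simulating offline greedy, as do \citet{perez}, while \citet{niazadeh} use Blackwell approachability. We keep the recursion and claim no novelty for it, nor for the exponential weights calculation \citep{plg}. For monotone submodular functions, \eqref{eq:avg} is a standard averaging inequality (see, e.g., \citealp{nikolaou}). Our observation is that it can be checked directly for the reward of the base algorithm.

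\medskip\noindent\textbf{Faster submodular bandits.} \citet{pasteris} obtain square-root $(1-1/e)$-regret for sums of maxima, and \citet{nikolaou} do so for all monotone submodular functions. Their algorithms draw all elements from a single distribution and estimate the gradient of a potential. These analyses do not cover \bass{}.

\medskip\noindent\textbf{Learning over base algorithms.} Treating the reward of an inner algorithm over a block as the payoff of an outer learner is the idea behind Bandit-over-Bandit \citep{cheung}. \citet{zhang} recently obtained near-optimal switching regret against oblivious adversaries without knowing the number of switches. \citet{azizi} cite the lack of such a base algorithm as the obstacle to an adversarial version of their theorem. Theorem~\ref{thm:adv} does not require one.

\section{Discussion and future work}

The regret bound of \bass{} follows from one counting inequality and one recursion, once sets are valued by the reward that the base algorithm earns on them. We have not addressed the separate results of \citet{azizi} under identifiability assumptions. In the non-stationary setting our bounds, like theirs, need $M$ and an upper bound on $N$ as inputs. It would be interesting to combine the score \eqref{eq:score} with the faster submodular bandit algorithms, which might widen the range of $N$ in which $\tO(\sqrt{MNT})$ is attained.

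\appendix

\section{Proofs of Section~\ref{sec:reduction}}
\label{app:count}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Fix $t\in I_n$. One of the $M$ lists $S+a$ contains $a_t^*$, and each of the other $M-1$ contains $A_t^S$. Hence
\[
\sum_{a\in S^*}\ \max_{b\in S+a}r_t(b)\ \ge\ r_t(a_t^*)+(M-1)\,r_t(A_t^S),
\]
where $r_t(A_t^S)$ is read as $0$ if $S$ is empty. Sum over $t\in I_n$, take expectations, and apply \eqref{eq:base} to each of the $M$ lists.
\end{proof}

\section{Proofs of Section~\ref{sec:general}}

\subsection{The recursion}
\label{app:contract}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Fix an expert $i$ and an arm $a$, and write $p_n=p_{n,i}$ and $x_n=x_{n,i}$. The normalizing constants of the $p_n$ telescope, and $e^z\le1+z+z^2$ for $z\le1$. Therefore
\begin{equation}\label{eq:hedge}
\frac1K\exp\Big(\gamma\sum_nx_n(a)\Big)
\le\prod_n\sum_bp_n(b)e^{\gamma x_n(b)}
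\le\exp\Big(\sum_{n,b}p_n(b)\big(\gamma x_n(b)+\gamma^2x_n(b)^2\big)\Big).
\end{equation}
Condition on the earlier segments and on $S_{n,i-1}$. Then $p_n$ is fixed, $a_{n,i}$ has law $p_n$, and each pair $(i,b)$ is tested with probability $q=\gamma/(mK)$. So $x_n(b)$ has conditional mean $q\,v_n(S_{n,i-1}+b)$ and conditional second moment at most $3q$. In particular, $\E\sum_bp_n(b)x_n(b)=q\,\E v_n(S_{n,i})$.

Take logarithms and expectations in \eqref{eq:hedge}, and divide by $\gamma q$. Since $mK\log K=\gamma^3N'$,
\begin{equation}\label{eq:expert}
\E\sum_n\big(v_n(S_{n,i-1}+a)-v_n(S_{n,i})\big)\ \le\ \frac{mK\log K}{\gamma^2}+3\gamma N'\ =\ 4\gamma N'.
\end{equation}
Let $D_i=\E\sum_n(c_n-v_n(S_{n,i}))$. Averaging \eqref{eq:expert} over $a\in S^*$ and using \eqref{eq:avg} gives
\[
D_i\ \le\ (1-1/M)\,D_{i-1}+4\gamma N'.
\]
As $D_0\le N'$, we get $D_m\le e^{-m/M}N'+4M\gamma N'\le1+4M\gamma N'$. The claim follows because $\gamma N'\ge1$.
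\end{proof}

\subsection{The regret of \bass{}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $R_T\le T$, we may assume $\gamma\le1/6$. The average observed reward of \base{} on $S$ has mean $v_n(S)$ and absolute value at most $3/2$. By Lemma~\ref{lem:count}, Lemma~\ref{lem:contract} then applies with $c_n=u_n-MB_n/\tau$.

Exploring segments have non-negative mean reward. So the learner's expected reward is at least $(1-\gamma)\tau\,\E\sum_nv_n(S_{n,m})$, and since $v_n\le1$, its regret is at most
\[
\gamma T+\tau\,\E\sum_n\big(u_n-v_n(S_{n,m})\big)\ \le\ \gamma T+5M\gamma T+M\sum_nB_n .
\]
For \ads{} and \exps{} we have $\sum_nB_n\le2C\theta N'=\tO(\sqrt{mN'T})$. Substituting $\gamma$ and $M\le2m$ gives the stated rate.
\end{proof}

\subsection{Complement: other expert algorithms}
\label{app:experts}

This subsection justifies Remark~\ref{rem:experts} and is not used elsewhere.

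\paragraph{A gain-dependent bound suffices.} Suppose that for all gains in $[0,1]$ the expert guarantees
\[
G-\sum_{n,b}p_n(b)x_n(b)=O\big(\sqrt{G\log K}+\log K\big),\qquad G=\max_a\sum_nx_n(a).
\]
Feed it the rescaled score $(Y+1/2)/2\in[0,1]$. By the AM--GM inequality, for every arm $a$,
\[
\sum_{n,b}p_n(b)x_n(b)\ \ge\ (1-\gamma)\sum_nx_n(a)-O\big(\gamma^{-1}\log K\big).
\]
Take expectations as before, use $\E x_n(a)\le q$, and divide by $q/2$. This gives \eqref{eq:expert} with $O(\gamma N')$ on the right. The rest of the proof is unchanged.

\paragraph{A worst-case bound does not suffice.} Consider an expert that proposes arm $2$ until, for some $\ell$, an arm has gained more than $\sqrt\ell$ in the first $\ell$ updates. It then switches to an anytime version of exponential weights. Its regret after $\ell$ updates is $O(\sqrt{\ell\log K})$.

Take $M=N=1$, no noise, $r_t=(1,0,\dots,0)$, $N'=\lceil K^{3/2}\rceil$ and $\tau=K$. Let $z_k$ indicate that the $k$th exploring segment exists and draws arm $1$, so $\E z_k\le1/K$. The first switch by any expert requires $\sum_{k\le\ell}z_k>\sqrt\ell$ for some $\ell$, and hence $\sum_{k\le N'}z_k/\sqrt k>1$. By Markov's inequality, this has probability at most $2\sqrt{N'}/K$, which tends to zero as $K\to\infty$. If no expert switches, arm $1$ is played only in exploring segments. The regret is thus $(1-o(1))T$, whereas the bound of Theorem~\ref{thm:main} is $\tO(K^{-1/6}T)$.

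\section{Proofs of Section~\ref{sec:adv}}
\label{app:adv}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
We may assume $m\gamma\le2/3$ and $\theta\le\tau/6$, since otherwise $m\gamma T+\theta N'\ge T/6$. In this proof $v_n(S)=\E Y(S)$, so $v_n(\emptyset)=0$. We write $g_n(S)$ for the expected total reward of \exps{} on $S$ during $I_n$. The constant path $0$ shows that $Y(S)\ge0$. Also $Y(S)\le3m/2$, so $\gamma Y(S)\le1$.

\paragraph{The counting inequality.} Let $S$ have length $i-1<m$. Test $S$ and all the lists $S+a$, $a\in S^*$, with the same draws $J_t$ and the same noise. Their estimates then agree in positions $0,\dots,i-1$.

Let $\pi$ attain the maximum in \eqref{eq:score} for $S$. Define a path $\pi^a$ for $S+a$ by $\pi^a_t=i$ if $a_t^*=a$, and $\pi^a_t=\pi_t$ otherwise. In every round, one of these $M$ paths follows the comparator and the other $M-1$ follow $\pi$. A switch of the comparator changes the roles of just two paths. So if the comparator switches $\sigma_n$ times within $I_n$, then $\sum_a\sigma(\pi^a)\le(M-1)\sigma(\pi)+2\sigma_n$. Hence
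\[
\sum_{a\in S^*}\tau Y(S+a)\ \ge\ (M-1)\,\tau Y(S)+\sum_{t\in I_n}m\big(r_t(a_t^*)+\xi_t(a_t^*)\big)\mathbf 1\{J_t=i\}-2\lambda\sigma_n .
\]
Taking expectations gives \eqref{eq:avg} with $c_n=u_n-2\lambda\sigma_n/\tau$.

\paragraph{An upper bound on the score.} Fix a non-empty list $S$. Put $r(\pi)=\E\hat r(\pi)$, $\eta=(m\tau)^{-1/2}$ and
\[
W=\max_\pi\big[\hat r(\pi)-r(\pi)-\theta(\sigma(\pi)+1)\big].
\]
We have $\eta\hat r_t(j)\le\frac32\theta/\tau\le1$ and $\E\hat r_t(j)^2\le\frac54m\le2m$. The inequality $e^z\le1+z+z^2$ and independence across rounds give $\E e^{\eta(\hat r(\pi)-r(\pi))}\le e^{2\eta^2m\tau}=e^2$ for each path. At most $(2m\tau)^h$ paths have $h$ constant pieces, and $e^{-\eta\theta}=1/(4m\tau)$. Thus
\[
\E e^{\eta W}\le e^2\sum_{h\ge1}2^{-h}=e^2 .
\]
Write $z_+=\max\{z,0\}$. Since $z_+^2\le4e^{z-2}$ for all $z$, we obtain $\E W_+^2\le4m\tau\le4\theta^2$. By the definitions of $W$ and $\lambda$,
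\begin{equation}\label{eq:upper}
\tau Y(S)\ \le\ \max_\pi\big[r(\pi)-C\theta\sigma(\pi)\big]+\theta+W_+ .
\end{equation}
The maximum in \eqref{eq:upper} is at most $\tau$, so $(\E Y(S)^2)^{1/2}\le1+3\theta/\tau\le3/2$. By the guarantee of \exps{}, the maximum is also at most $g_n(S)+C\theta$. Indeed, replacing position $0$ by position $1$ turns a path into a sequence of arms of $S$ with no less mean reward and no more switches. Therefore $\tau v_n(S)\le g_n(S)+(C+3)\theta$.

\paragraph{Conclusion.} All the hypotheses of Lemma~\ref{lem:contract} hold, and $\sum_n\sigma_n\le N\le N'$. As in the proof of Theorem~\ref{thm:main}, the regret is at most
\[
\gamma T+\E\sum_n\big(\tau u_n-g_n(S_{n,m})\big)\ \le\ 6M\gamma T+2\lambda N+(C+3)\theta N'\ =\ O(m\gamma T+\theta N').\qedhere
\]
\end{proof}

\end{document}
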